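# Linear-size ReLU networks for simplex projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Θ(n) ReLU units are necessary and sufficient to compute exactly the sparsemax map
$$\mathbf y\in\mathbb R^n\ \mapsto\ \arg\min\{\|\mathbf x-\mathbf y\|^2:\ \mathbf x\ge \mathbf 0,\ \mathbf 1^\top\mathbf x=1\}.$$
On any bounded box, O(n) units also compute the projection onto the capped simplex exactly, and the median to any prescribed uniform accuracy. The exact median takes O(n log\* n) units. The previous bound for sparsemax and the median was O(n log n), obtained by sorting.

## 1 The Problem

A *ReLU network* is a finite sequence of units. Each unit applies $z_+=\max(z,0)$ to an affine function of the inputs and the earlier units, and the outputs are affine functions of the inputs and the units. Connections may therefore skip layers, as in Hertrich and Sering (2023). The *size* is the number of units.

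We ask what size is needed for the basic selection operations of machine learning. These are the $k$-th largest coordinate $y_{(k)}$ of $\mathbf y\in\mathbb R^n$, and the Euclidean projections onto
$$\Delta_s=\{\mathbf x\ge\mathbf 0:\ \mathbf 1^\top\mathbf x=s\},\qquad \Delta_s^{\rm cap}=\{\mathbf x\in\Delta_s:\ \mathbf x\le\mathbf 1\}.$$
Throughout, $n\ge2$ and $0<s<n$. The projection onto $\Delta_1$ is the sparsemax layer of Martins and Astudillo (2016).

**Theorem 1.** *For all $s,k$ and all $R,\delta>0$, there are networks with $O(n)$ units and $O(n)$ nonzero weights that compute*

*(a) the projection onto $\Delta_s$, exactly on $\mathbb R^n$;*

*(b) the projection onto $\Delta_s^{\rm cap}$, exactly on $[-R,R]^n$;*

*(c) $y_{(k)}$ with error at most $\delta$ at every point of $[-R,R]^n$, and with no error if no other coordinate is within $2\delta$ of $y_{(k)}$.*

*The implied constants are absolute. At least $n-1$ units are necessary in (a), and in (b) when $R\ge2$.*

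**Theorem 2.** *Networks with $O(n\log^*n)$ units and nonzero weights compute $y_{(k)}$, the sum of the $k$ largest coordinates, and the projection onto $\Delta_s^{\rm cap}$, exactly on $\mathbb R^n$. Here $\log^*$ is the iterated logarithm.*

*Remark 1.1.* The sorting network of Ajtai, Komlós and Szemerédi (1983) gives size $O(n\log n)$ for $y_{(k)}$ and, through partial sums, for sparsemax. We know of no smaller published bound for exact computation. This approach cannot be improved. A network with $N$ units has at most $2^N$ affine pieces, so sorting needs $\log_2 n!$ units, and comparator networks need $\Omega(n\log n)$ comparators even for the median (Alekseyev, 1969).

Linear-time algorithms exist (Blum et al., 1973; Brucker, 1984; Duchi et al., 2008), but they move data according to the outcomes of comparisons, which is a discontinuous operation. Dutta, Safran and Valiant (2026) point out that no linear-size network is known to compute the median. They obtain linear size and constant depth for approximation in mean square under the uniform distribution.

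*Remark 1.2.* For the projections we use the KKT analysis of Wang and Lu (2015). Write $\operatorname{clip}(z;a,b)=\min(\max(z,a),b)$. The projection onto $\Delta_s^{\rm cap}$ is
$$x_i=\operatorname{clip}(y_i-t;0,1),\qquad\text{for any $t$ with }\sum_i\operatorname{clip}(y_i-t;0,1)=s,\tag{1}$$
and the same holds for $\Delta_s$ without the upper cap. The coordinates fall into three segments, and the two outer segments matter only through their sizes. Our continuous compression has a similar three-segment form: if the middle segment is short, a linear-size network can replace the data by a much shorter equivalent list.

*Remark 1.3.* Theorem 1 settles the order of the size in (a) and (b). For the exact median we remain a factor $\log^*n$ short of linear. Our bounds use skip connections, and we do not claim them for strictly layered networks.

## 2 The algorithm

We describe *circuits* whose gates are constants, multiplication by a fixed real number, and the sum, maximum or minimum of two values. Since $\max(a,b)=b+(a-b)_+$ and $z=z_+-(-z)_+$, a circuit with $N$ gates gives a network with $O(N)$ units and nonzero weights.

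A *list* $A$ is a tuple of gate values of fixed length $|A|$. Its *counting function* is
$$N_A(t)=\#\{a\in A:\ a>t\}.$$
A *window* is an interval $[L,U]$ whose endpoints are gate values. An entry $a$ is *free* if $L<a<U$. Clipping the entries to the window, or padding with copies of $L$, does not change $N_A$ on $[L,U)$. We do both without further mention.

Lists are sorted in descending order with $O(m\log^2 m)$ gates for length $m$ (Batcher, 1968). Keeping the entries in positions $p,2p,\dots$ of a sorted list replaces $N_A$ by $\lfloor N_A/p\rfloor$.

There are three subroutines, of which the first is the main one.

**Lemma 3 (Reduce).** *Let $q$ be a positive integer with $q^3\le m$. A circuit with $O(m)$ gates takes a window and a list $A$ of length $m$ with at most $m/q^3$ free entries, and returns lists $P,Q,T$ of length $O(mq^{-1/3})$ such that*
$$N_A=N_P-N_Q+qN_T\quad\text{on }[L,U).$$

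**Lemma 4 (Summarize).** *Let $B$ be a power of two with $2\le B\le m$. A circuit with $O(m\log^2B)$ gates takes a window and a list $A$ of length $m$, and returns a list $S$ of length $B$ such that*
$$0\le N_A-\lambda N_S\le 4m/B\quad\text{on }[L,U),$$
*where $\lambda>0$ depends only on $m$ and $B$.*

**Lemma 5 (Measure).** *Fix a real $\theta$ and a positive integer $q$. A circuit with $O(\ell\log^2(2\ell))$ gates takes a window and lists $P,Q,T$ of length $\ell$, and returns the Lebesgue measure of*
$$\{t\in[L,U):\ N_P(t)-N_Q(t)+qN_T(t)\ge\theta\}.$$

Theorem 1 will follow from a solver for equations like (1).

**Proposition 6.** *Fix $\mu\in(0,1]$. For lists $P,Q$ of total length $n$ and a real $c$, put $N=N_P-N_Q$ and*
$$h(t)=c-\mu t+\sum_{a\in P}(a-t)_+-\sum_{a\in Q}(a-t)_+ .$$
*Suppose that $N\ge0$ on $[L,U)$ and that $h$ has a zero $t^*\in[L,U]$. Then Algorithm 1 returns $t^*$ using $O(n)$ gates.*

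In Algorithm 1, $q$ is a constant power of two, large enough that the lists returned by Lemma 3 have total length at most $m/2$, and $B=4q^3$. The list $A_\omega$ carries the fixed weight $\omega$. To *narrow at* a point $t\in[L,U]$ means to intersect the window with the closed interval between $t$ and $t+h(t)/\mu$.

> **Algorithm 1.** The zero of $h$.
>
> **Input:** $P,Q,c,L,U$.
> 1. Set $A_1=P$ and $A_{-1}=Q$.
> 2. Repeat $\lceil\log_2n\rceil$ times:
>    - Summarize each list $A_\omega$ of length at least $B$.
>    - Narrow simultaneously at all entries of these summaries.
>    - Reduce each of these lists in the new window, and give its three outputs the weights $\omega,-\omega,q\omega$.
>    - Concatenate lists of equal weight.
> 3. Narrow at all remaining entries, and set $w=U-L$.
>
> **Output:** $\displaystyle L+\max_{0\le j\le n}\Big\{\frac{h(L)}{\mu+j}-\frac{n+1}{\mu}\,\big|h(L)-h(U)-(\mu+j)w\big|\Big\}$.

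In Algorithm 2, $K$ is a large integer constant, and $|\{\cdot\}|$ denotes Lebesgue measure within $[L,U)$.

> **Algorithm 2.** The $k$-th largest coordinate.
>
> **Input:** $\mathbf y\in\mathbb R^n$.
> 1. Set $L=\min_i y_i$, $U=\max_i y_i$ and $r=1$.
> 2. Reduce $\mathbf y$ with $q=r^6$. Pad the outputs $P,Q,T$ to a common length $\ell$. Set $B=2^{Kr}$.
> 3. If $\ell\le B$, **output** $L+|\{N_P-N_Q+qN_T\ge k\}|$.
> 4. Summarize $P,Q,T$ to $P',Q',T'$. Put $\tilde N=\lambda(N_{P'}-N_{Q'}+qN_{T'})$ and $\eta=4(q+2)\ell/B$.
> 5. Replace the window by $\big[L+|\{\tilde N\ge k+\eta\}|,\ L+|\{\tilde N\ge k-\eta\}|\big]$. Replace $r$ by $2^r$ and return to step 2.

All lengths, weights and loop conditions are independent of the input values, so both algorithms are circuits.

## 3 The proof

### 3.1 Compressing a sparse list

**Lemma 7.** *Let $1\le\sigma\le m$. A circuit with $O(m)$ gates takes a nonnegative list $Z$ of length $m$ with at most $\sigma$ nonzero entries, and returns nonnegative lists $P,Q$ of length $O(m^{2/3}\sigma^{1/3})$ with $N_Z=N_P-N_Q$ on $[0,\infty)$.*

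The proof iterates the following step, in which $\alpha=2^{-44}$.

> $(*)$ If $m$ is a power of two and $1\le\sigma\le\alpha m$, then $O(m)$ gates produce such lists $P,Q$ of length $m/4$ each, with at most $2\sigma$ nonzero entries each.

To deduce the lemma, pad $m$ to a power of two and apply $(*)$ recursively to both outputs. After $i$ steps there are $2^i$ lists of length $m/4^i$, each with a fixed sign and at most $2^i\sigma$ nonzero entries. Stop at the first $i$ with $8^i\sigma>\alpha m$. The total length is then $m/2^i=O(m^{2/3}\sigma^{1/3})$, and the cost is $\sum_iO(m/2^i)=O(m)$.

To prove $(*)$, we place the entries on the edges of an expander and move each to an endpoint, so that no vertex receives many.

**The graphs.** Put $d=2^{22}$ and $p=2^{16}$, so that $d/p=64$ and $m\ge d^2$. We use the theorem of Marcus, Spielman and Srivastava (2015) that every $d$-regular bipartite graph has a 2-lift whose new eigenvalues all have absolute value at most $2\sqrt{d-1}$.

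Starting from $K_{d,d}$, take such lifts until there are $m$ edges. Call the last graph $G_0$, and let $G_0,G_1,\dots,G_J$ be every seventh graph going back. Their vertex sets satisfy
$$|V_j|=\frac{2m}{d}\,128^{-j},\qquad |V_J|\le128d.$$
The covering map $\pi:V_j\to V_{j+1}$ is 128-to-one and maps the neighbors of $v$ bijectively onto those of $\pi v$. Write $\pi_j:V_0\to V_j$ for the composite map.

Let $\mathsf A$ denote the adjacency operator of any $G_j$, and let $F:V_j\to\mathbb Z_{\ge0}$. The projection of $F$ onto the span of the indicators of the two sides has squared norm at most $2(\sum F)^2/|V_j|$. Also $\sum F\le\|F\|^2$, because $F$ is integer-valued. Hence
$$\|\mathsf AF\|^2\le\Big(\frac{2d^2\|F\|^2}{|V_j|}+4d\Big)\|F\|^2\le6d\,\|F\|^2\qquad\text{if }\ \frac{\|F\|^2}{|V_j|}\le\frac1d.\tag{2}$$

**Congestion.** Index the entries of $Z$ as $z_e$ by the edges of $G_0$. For $t\ge0$ define
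$$F_0(v,2t)=\Big\lfloor\frac{\#\{e\ni v:\ z_e>t\}}{p}\Big\rfloor,\qquad
F_{j+1}(\bar v,2t)=\max_{v:\ \pi v=\bar v}\Big\lfloor\frac1p\sum_{u\sim v}F_j(u,t)\Big\rfloor.\tag{3}$$

We claim that $F_J\equiv0$. Fix $t$ and put $\varepsilon_j=\|F_j(\cdot,2^{j+1}t)\|^2/|V_j|$. Since $F_0\le64$ and $\sum_vF_0\le2\sigma/p$, we have $\varepsilon_0\le2^{12}\sigma/m\le2^{-32}$. If $\varepsilon_j\le2^{-32}$, then (2) gives
$$\varepsilon_{j+1}\le128\cdot\frac{6d}{p^2}\,\varepsilon_j=\tfrac34\varepsilon_j.$$
Thus $\|F_J(\cdot,2^{J+1}t)\|^2\le2^{-32}\cdot128d<1$, and the claim follows by integrality.

For $v\in V_0$, put
$$f(v,t)=\sum_{j=0}^{J}2^{-j}F_j(\pi_jv,t).$$
The covering property, (3) and $F_J\equiv0$ give
$$\sum_{u\sim v}f(u,t)\le\sum_{j<J}2^{-j}p\,\big(F_{j+1}(\pi_{j+1}v,2t)+1\big)\le2p\,f(v,2t)+2p.\tag{4}$$

**A potential.** We now compute, with $O(m)$ gates, numbers $\varphi(v)\ge0$ such that for all $t\ge0$,
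$$\varphi(v)>t\iff f(v,t)\ge1.\tag{5}$$

First we represent $F_j(v,\cdot)$ as the counting function of a sorted list $X_j(v)$ of length $64^{j+1}$. To obtain $X_0(v)$, sort the $d$ values $z_e$ at $v$, keep every $p$-th, and multiply by two. Next, for each $v\in V_j$, concatenate the lists $X_j(u)$ of its neighbors, sort, keep every $p$-th entry, and multiply by two. Let $X_{j+1}(\bar v)$ be the entrywise maximum of the resulting lists over $v\in\pi^{-1}(\bar v)$. An entrywise maximum of sorted lists has the maximum of their counting functions, so this realizes (3).

Then we go back. Let $Y_J(v)$ consist of $2^J$ zeros. For $j<J$, join $X_j(v)$ with every second entry of $Y_{j+1}(\pi v)$, sort, and let $Y_j(v)$ be the largest $2^j$ entries. By downward induction, for $v\in V_0$,
$$N_{Y_j(\pi_jv)}(t)=\min\Big(2^j,\ \Big\lfloor\sum_{i\ge j}2^{j-i}F_i(\pi_iv,t)\Big\rfloor\Big).$$
So the single entry $\varphi(v)$ of $Y_0(v)$ satisfies (5). Level $j$ of either pass costs
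$$O\big(|V_j|\,64^j(j+1)^2\big)=O\big(m2^{-j}(j+1)^2\big)$$
gates, and these costs sum to $O(m)$.

Fix $v\in V_0$ and take $t=\varphi(v)/2$. Then $f(v,2t)<1$, which has two consequences.

(i) $F_0(v,2t)=0$, so fewer than $p$ edges at $v$ have $z_e>\varphi(v)/2$.

(ii) By (4) and (5), fewer than $4p$ neighbors $u$ of $v$ have $\varphi(u)>\varphi(v)/2$.

**Moving the entries.** For an edge $e=\{u,v\}$, send to $v$ the value
$$z_{e,v}=\min\Big(z_e,\ \big(2\max(z_e,\varphi(u))-\varphi(v)\big)_+\Big).$$
By (i) and (ii), each vertex receives fewer than $5p$ nonzero values. If $\varphi(v)\le\varphi(u)$, then $z_{e,v}=z_e$. Therefore $\max(z_{e,u},z_{e,v})=z_e$ on every edge, and
$$\mathbb 1[z_e>t]=\mathbb 1[z_{e,u}>t]+\mathbb 1[z_{e,v}>t]-\mathbb 1[\min(z_{e,u},z_{e,v})>t].\tag{6}$$

Each vertex sorts its $d$ values $z_{e,v}$ and contributes the largest $5p$ to $P$. Each vertex on the left side does the same with the values $\min(z_{e,u},z_{e,v})$ and contributes to $Q$. Only zeros are discarded, so summing (6) gives $N_Z=N_P-N_Q$.

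Each list has at most $2\sigma$ nonzero entries and length at most $5p|V_0|=10m/64\le m/4$. Padding with zeros proves $(*)$, and with it Lemma 7. ∎

### 3.2 Proof of Lemma 3

Translate the window to $[0,w]$ and clip $A$ to it. The entries now equal $0$, equal $w$, or are free. Lemma 7 does not yet apply, because many entries may equal $w$. We separate their contribution from a sparse correction.

Pad $A$ with zeros to a length $m'\le2m$ divisible by $q^2$, and cut it into blocks of length $q^2$. For a block with sum $W$, form
$$v_j=\operatorname{clip}(W-(j-1)w;\,0,w),\qquad j=1,\dots,q^2.$$
This list has sum $W$ and has the form $(w,\dots,w,\ast,0,\dots,0)$. Cut it into $q$ runs of length $q$. Let $T$ collect the last entry of every run of every block, so that $|T|=m'/q$. Then
$$N_A=qN_T+\sum_{(X,Y)}(N_X-N_Y),\tag{7}$$
where $(X,Y)$ ranges over two kinds of pairs of lists of equal length:

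(i) $X$ is a block and $Y$ is its list $(v_j)$;

(ii) $X$ is a run and $Y$ consists of $q$ copies of its last entry.

For each pair compute
$$\kappa=\min\Big(\frac w2,\ \Big|\sum_{a\in X}a-\sum_{a\in Y}a\Big|+\sum_{a\in X}\min(a,w-a)+\sum_{a\in Y}\min(a,w-a)\Big).$$
Suppose $\kappa<w/2$. Then every entry of the pair is within $\kappa$ of $0$ or of $w$. If $c_X$ and $c_Y$ count the entries near $w$, the triangle inequality gives $|c_X-c_Y|w\le\kappa$, so $c_X=c_Y$. Hence $N_X=N_Y$ on $[\kappa,w-\kappa)$. If $\kappa=w/2$, this interval is empty.

Write $\wedge,\vee$ for the entrywise minimum and maximum. Checking the ranges $t<\kappa$, $\ \kappa\le t<w-\kappa$ and $t\ge w-\kappa$ separately gives
$$N_X-N_Y=\big(N_{X\wedge\kappa}-N_{Y\wedge\kappa}\big)+\big(N_{X\vee(w-\kappa)}-N_{Y\vee(w-\kappa)}\big)\quad\text{on }[0,w).\tag{8}$$

A pair of kind (i) has $\kappa=0$ unless its block contains a free entry, and there are at most $m/q^3$ such blocks. In each block, at most one pair of kind (ii) has $\kappa>0$. Concatenating over all pairs, we obtain four nonnegative lists
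$$X\wedge\kappa,\qquad Y\wedge\kappa,\qquad w-\big(X\vee(w-\kappa)\big),\qquad w-\big(Y\vee(w-\kappa)\big).$$
Each has length $2m'$, and its number of nonzero entries is at most
$$\frac m{q^3}\,q^2+\frac{m'}{q^2}\,q\le\frac{3m}q.$$

Apply the same circuit of Lemma 7 to all four. The outputs have length $O(mq^{-1/3})$. The circuit preserves the signed multiplicity of every positive value. It changes the signed multiplicity of $0$ by a constant that depends only on the list lengths, and this constant cancels between an $X$-list and the corresponding $Y$-list.

Both differences are therefore preserved as signed multisets, and we can undo the reflection $a\mapsto w-a$ in the second. Collect the positive terms in $P$ and the negative terms in $Q$. By (7) and (8), $N_A=N_P-N_Q+qN_T$ on $[0,w)$. Every step used $O(m)$ gates. ∎

### 3.3 Proofs of Lemmas 4 and 5

For Lemma 4 we use the sampling scheme of Munro and Paterson (1980). Pad the list to a length $m'<2m$ that is a power of two. At stage $i=0,1,\dots$ the list has length $m'/2^i$, and each entry has weight $2^i$. Stop when the length is $B$, so that $\lambda=m'/B$.

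Otherwise cut the list into blocks of length $b_i=\min(2^{i+1}B,\ m'/2^i)$, sort each block, and keep every second entry. In each block the weighted count drops by $0$ or $2^i$. The total drop at stage $i$ is therefore at most
$$\frac{m'}{b_i}\le\frac{m'}{2^{i+1}B}+2^i.$$
These drops sum to at most $2m'/B\le4m/B$. The cost is $\sum_iO\big(m2^{-i}(i+1+\log B)^2\big)=O(m\log^2B)$. ∎

For Lemma 5, round $\theta$ up to an integer. For a sorted list $X$ in the window, set $X_i=U$ for $i\le0$ and $X_i=L$ for $i>|X|$. Then for all integers $i$ and all $t\in[L,U)$, we have $N_X(t)\ge i$ if and only if $t<X_i$.

Sort $Q$ and $T$, and form $\hat T=(T_{\lceil i/q\rceil})_{\theta-\ell\le i\le\theta+\ell}$. Then
$$N_{\hat T}=\operatorname{clip}(qN_T-\theta+\ell+1;\ 0,\ 2\ell+1).$$
The condition in the lemma reads $qN_T-\theta+\ell+1\ge\ell+1+N_Q-N_P$. Its right side lies in $[1,2\ell+1]$, so the left side may be replaced by $N_{\hat T}$. If $X$ is the sorted concatenation of $P$ and $\hat T$, the condition becomes $N_X\ge\ell+1+N_Q$. Since $N_Q=j$ exactly on $[Q_{j+1},Q_j)$, the measure is
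$$\sum_{j=0}^{\ell}\big(\min(Q_j,X_{\ell+1+j})-Q_{j+1}\big)_+ .$$
The three sorts dominate the cost. ∎

### 3.4 Proof of Proposition 6

On the window, $h$ has right derivative $-(\mu+N)$, where $N\in\{0,\dots,n\}$. So $t^*$ is unique, and for each $t$ in the window it lies between $t$ and $t+h(t)/\mu$. Narrowing at $t$ therefore keeps $t^*$ in the window and removes $t$ from its interior.

By Lemma 3, the algorithm maintains $N=\sum_\omega\omega N_{A_\omega}$ on $[L,U)$. It also stores $h(U)$. With all entries clipped to the window, integration gives
$$h(t)=h(U)+\mu(U-t)+\sum_\omega\omega\sum_{a\in A_\omega}(a-t)_+\qquad(L\le t\le U).$$
An evaluation of $h$, including the one at the next upper endpoint, thus costs a constant number of gates per current entry.

Consider a list of length $m\ge B$ with summary $S$. After narrowing, $N_S$ is constant on the new $[L,U)$. By Lemma 4 the list then has at most $4m/B=m/q^3$ free entries, so Lemma 3 applies to it.

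After $i$ rounds the weights are among $\pm1,\pm q,\dots,\pm q^i$. The total length $M_i$ of the lists therefore satisfies
$$M_{i+1}\le M_i/2+2(i+1)B,\qquad\text{so}\qquad M_i\le n2^{-i}+O(i+1).$$
Round $i$ makes $O(i+1)$ evaluations of $h$. The loop costs
$$\sum_{i\le\lceil\log_2n\rceil}O\big((i+1)(n2^{-i}+i+1)\big)=O(n).$$
It leaves $O(\log n)$ entries, so step 3 costs $O(\log^2n)$.

After step 3 no entry is free. If $w=0$, then $t^*=L$ and every term in the output maximum is zero. Otherwise $N$ equals a constant $j^*$ on $[L,U)$, and $h(L)-h(U)=(\mu+j^*)w$. The term $j=j^*$ equals $t^*-L\ge0$. Every other term is at most
$$\frac{h(L)}\mu-\frac{(n+1)w}\mu\le0,$$
because $0\le h(L)\le(n+1)w$. Hence the output is $t^*$. ∎

The proposition also covers $\mu=0$ when $N\ge1$ on $[L,U)$. To see this, append $U$ to $Q$, replace $c$ by $c+U$, and take $\mu=1$. This leaves $h$ unchanged on the window.

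### 3.5 Proof of Theorem 1

**(a)** Take $h(t)=\sum_i(y_i-t)_+-s$, with $U=\max_iy_i$ and $L=U-s$. Then $h(L)\ge0>h(U)$, and $N_{\mathbf y}\ge1$ on $[L,U)$. Proposition 6 gives $t^*$, and $x_i=(y_i-t^*)_+$.

**(c)** Take the window $[-R-\delta,R]$, the constant $\mu=\delta/(2R+2\delta)$, and
$$h(t)=\sum_i\operatorname{clip}(y_i-t;0,\delta)-(k-\tfrac12)\delta-\mu t.$$
Here $P=\mathbf y$ and $Q=\mathbf y-\delta\mathbf 1$, so $N\ge0$. Since $|\mu t|\le\delta/2$ on the window, we have $h(y_{(k)}-\delta)\ge0\ge h(y_{(k)})$. Proposition 6 therefore gives
$$a=t^*+\delta\in[y_{(k)},\,y_{(k)}+\delta].\tag{9}$$
Output $a-\min_i|y_i-a|$. This lies in $[y_{(k)},a]$, and it equals $y_{(k)}$ when no other coordinate is within $2\delta$ of $y_{(k)}$.

**(b)** Let $h(t)=\sum_i\operatorname{clip}(y_i-t;0,1)-s$, for which $N(t)=\#\{i:\ y_i-1\le t<y_i\}$. We need a window that contains a zero of $h$ and avoids its flat pieces.

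Put $k=\lceil s\rceil$ and $\delta=(s-k+1)/(4n)$, and compute $a$ as in (9). Then compute
$$e_i=\operatorname{clip}(y_i-a+\tfrac12;\,0,\tfrac14),\qquad e=\sum_ie_i-\frac k4,\qquad b=\min\Big(a,\ e+\min_i\max(y_i,\,a-e_i)\Big).$$
The $k$ largest coordinates have $e_i=\frac14$ and $y_i\ge a-e_i$. So $e$ is the sum of the remaining $e_i$, and for each remaining coordinate $e+a-e_i\ge a$. It follows that
$$b=\min(a,\ y_{(k)}+e)\in[y_{(k)},\,y_{(k)}+\delta].$$

Take $L=b-1$ and $U=b-\delta$. Then $[L,U)\subseteq[y_{(k)}-1,y_{(k)})$, so $N\ge1$ there. Also $h(U)\le k-1+n\delta-s\le0$. For the other endpoint there are two cases.

(i) If $e=0$, then $b=y_{(k)}$ and $h(L)\ge k-s\ge0$.

(ii) If $e>0$, some coordinate outside the largest $k$ exceeds $a-\frac12\ge b-\frac12$. Then $h(L)\ge k(1-\delta)+\frac12-s\ge0$.

Proposition 6 now gives a zero of $h$, and (1) gives the projection.

**Lower bound.** Each unit reads the input directly through one linear form. With at most $n-2$ units, some vector $\mathbf v$ not parallel to $\mathbf 1$ is annihilated by all these forms. All units are then constant along $\mathbf v$, so the derivative of the output along $\mathbf v$ is the same at every point.

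Near $\mathbf y=\mathbf 0$, both projections have derivative $\mathbf v-(\mathbf 1^\top\mathbf v/n)\mathbf 1\ne\mathbf 0$. But each is locally constant somewhere, which is a contradiction. For $\Delta_s$ this happens at $(2s,0,\dots,0)$. For $\Delta_s^{\rm cap}$ it happens at the point with $\lfloor s\rfloor$ coordinates $\frac32$, one coordinate $s-\lfloor s\rfloor$ if that number is nonzero, and all others $-\frac12$. ∎

### 3.6 Proof of Theorem 2

We show that whenever Algorithm 2 reaches step 2,

- the window contains $y_{(k)}$,
- $r^{18}\le n$, and
- at most $n/r^{18}$ coordinates are free.

This holds at the start, where $r=1$. When it holds, Lemma 3 applies and gives $\ell\le c_0n/r^2$ for an absolute constant $c_0$.

For real $\theta$, the set $\{t\in[L,U):N_{\mathbf y}(t)\ge\theta\}$ is an interval $[L,\tau_\theta)$ with $\tau_\theta\in[L,U]$, and $\tau_k=y_{(k)}$. So the output of step 3 is $y_{(k)}$.

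If the algorithm continues, Lemma 4 gives $|\tilde N-N_{\mathbf y}|\le\eta$ on $[L,U)$. Although $\tilde N$ need not be monotone, we have
$$\{N_{\mathbf y}\ge k+2\eta\}\subseteq\{\tilde N\ge k+\eta\}\subseteq\{N_{\mathbf y}\ge k\}\subseteq\{\tilde N\ge k-\eta\}\subseteq\{N_{\mathbf y}\ge k-2\eta\}.$$
Taking measures, the new endpoints satisfy
$$\tau_{k+2\eta}\le L'\le y_{(k)}\le U'\le\tau_{k-2\eta}.$$
Thus $|N_{\mathbf y}-k|\le2\eta$ on $[L',U')$, and the number of free coordinates is at most
$$4\eta\le48c_0\,n\,r^4\,2^{-Kr}\le n\,2^{-18r}$$
for a large enough constant $K$. Moreover $2^{Kr}<\ell\le c_0n$, which gives $2^{18r}\le n$ for large enough $K$. The three conditions therefore hold with $2^r$ in place of $r$.

By Lemmas 3–5, each round costs $O(n+\ell\log^2B)=O(n)$ gates. The algorithm stops at the latest when $2^{Kr}\ge c_0n$, which takes $O(\log^*n)$ rounds.

The sum of the $k$ largest coordinates is $ky_{(k)}+\sum_i(y_i-y_{(k)})_+$. For the projection onto $\Delta_s^{\rm cap}$, take $h$ as in part (b), with $k=\lceil s\rceil$ and the window $[y_{(k)}-1,y_{(k)}]$. Then $N\ge1$ on $[L,U)$, $h(L)\ge k-s\ge0$ and $h(U)\le k-1-s<0$. Proposition 6 and (1) finish the proof. ∎

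*Remark 3.1.* The lists from Lemma 3 contain entries that are not coordinates of $\mathbf y$ and that cancel one another. Algorithm 1 discards them like any other entry, because $|h(t)|/\mu$ bounds the distance from $t$ to the solution. We have no such bound for the median. Algorithm 2 therefore returns to the original data in every round, which causes the factor $\log^*n$.

*Remark 3.2.* Several ingredients have earlier sources. Shrinking a window around the answer goes back to Floyd and Rivest (1975). Dutta, Safran and Valiant (2026) implement it in ReLU networks, together with hashing, for random inputs. Algorithm 1 is a continuous form of the prune-and-search method of Brucker (1984).

Expanders were used for routing by Feldman, Friedman and Pippenger (1988) and Pippenger (1996). Asharov, Lin and Shi (2021) use them in Boolean compaction and selection circuits, which are of linear size up to $\mathrm{poly}(\log^*n)$ factors. These routers make discrete decisions. The potential (5) and the identity (6) replace such decisions by continuous ones that are valid for all real inputs, including ties.

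## 4 Comparison

Table 1 lists the bounds. Our constants are very large and we have not optimized the depth, so the results concern expressive power and we report no timings.

**Table 1.** Number of ReLU units sufficient for each task.

| Task | Earlier bound | This note |
|---|---|---|
| Sparsemax, exact on $\mathbb R^n$ | $O(n\log n)$ | $O(n)$, optimal |
| Capped simplex, exact on $[-R,R]^n$ | none known below $n\log n$ | $O(n)$, optimal for $R\ge2$ |
| Capped simplex, exact on $\mathbb R^n$ | none known below $n\log n$ | $O(n\log^*n)$ |
| Median, any uniform accuracy on a box | $O(n\log n)$; $O(n)$ in mean square | $O(n)$ |
| Median, exact on $\mathbb R^n$ | $O(n\log n)$ | $O(n\log^*n)$ |

## References

M. Ajtai, J. Komlós and E. Szemerédi. Sorting in c log n parallel steps. *Combinatorica*, 1983.

V. E. Alekseyev. Sorting algorithms with minimum memory. *Kibernetika*, 1969.

G. Asharov, W.-K. Lin and E. Shi. Sorting short keys in circuits of size o(n log n). *SODA*, 2021.

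K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 1973.

P. Brucker. An O(n) algorithm for quadratic knapsack problems. *Operations Research Letters*, 1984.

J. Duchi, S. Shalev-Shwartz, Y. Singer and T. Chandra. Efficient projections onto the ℓ₁-ball for learning in high dimensions. *ICML*, 2008.

A. Dutta, I. Safran and P. Valiant. The median is easier than it looks: Approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219, 2026.

P. Feldman, J. Friedman and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.

R. Floyd and R. Rivest. Expected time bounds for selection. *Commun. ACM*, 1975.

C. Hertrich and L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. *IPCO*, 2023.

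A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.

A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.

J. I. Munro and M. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.

N. Pippenger. Self-routing superconcentrators. *J. Comput. Syst. Sci.*, 1996.

W. Wang and C. Lu. Projection onto the capped simplex. arXiv preprint, March 2015.
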